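# Linformer at a cost independent of the projection dimension: rectangular matrix multiplication in linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Linformer makes Transformers affordable on long sequences by projecting the $n$ keys and values onto $k$ rows. A head of dimension $d$ then costs $O(ndk)$, which grows with the hyperparameter $k$. Verma proposed a variant designed to avoid this dependence, but that variant still has to apply the projections. This paper removes the dependence for arbitrary learned projections, without changing the output. For every $\gamma>0$, either head can be evaluated exactly in $O(nd)$ operations when $d\ge k^{1+\gamma}$ and $n$ is at least a fixed power of $k$. The reason is a general theorem: sufficiently rectangular matrices can be multiplied in a number of arithmetic operations linear in the size of the input and output. In particular, an $N\times N^{0.23}$ matrix can be multiplied by an $N^{0.23}\times N$ matrix in $O(N^2)$ operations, of which only $(1+o(1))N^2$ are nonscalar multiplications. Both counts are optimal. This removes all logarithmic factors from Coppersmith's 1982 theorem and enlarges its range.*

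## 1. Introduction and related work

A Transformer head (Vaswani et al., 2017) on $n$ tokens of dimension $d$ costs $O(n^2d)$ operations. Linformer (Wang et al., 2020) multiplies the keys $K$ and values $V$ by $k\times n$ matrices $E$ and $F$, reducing the cost to $O(ndk)$. Verma (2021) asked for a running time that does not involve $k$. He split the softmax into two factors and reassociated the product to obtain $O(nd^2)$. That count starts after $EK$ and $FV$ have been formed, and forming them directly costs $\Theta(ndk)$. The underlying question is whether multiplication by an arbitrary matrix with $k$ rows can cost a constant per input entry, however $k$ grows.

Two lines of work come close. Fast Johnson–Lindenstrauss transforms choose a structured $E$. For example, Ailon and Liberty (2008) obtain $O(\log k)$ operations per entry, and Fandina, Høgsgaard and Larsen (2022) discuss the possibility of $O(1)$. These methods do not apply to a learned matrix or a dense Gaussian one.

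Fast rectangular multiplication applies to every matrix. For an $N\times k$ by $k\times N$ product, Brockett and Dobkin (1976) used $N^2+o(N^2)$ multiplications when $k$ is logarithmic in $N$. Coppersmith (1982) used $O(N^2\log^2N)$ multiplications for $k\le N^{0.172}$, and Williams (2014) gives an implementation with $N^2\operatorname{polylog}N$ operations in total. The exponent was later raised to $0.294$ (Coppersmith, 1997) and beyond (for example, Vassilevska Williams et al., 2024), at the cost $O(N^{2+\varepsilon})$. To my knowledge, no $O(N^2)$ bound was known for $k$ equal to any positive power of $N$. Theorem 1 below proves such a bound.

| Computation | Direct | Earlier fast multiplication | This paper | Range of the new bound |
|---|---|---|---|---|
| $N\times k$ by $k\times N$ product | $O(N^2k)$ | $O(N^2k^\varepsilon)$ | $O(N^2)$ | $k\le N^{0.23}$ |
| Transformer head | $O(n^2d)$ | $O(n^2d^\varepsilon)$ | $O(n^2)$ | $d\le n^{0.23}$ |
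| Linformer head or Verma's head, including projections | $O(ndk)$ | $O(ndk^\varepsilon)$ | $O(nd)$ | $d\ge k^{1+\gamma}$, $n\ge k^{r(\gamma)}$ |

**Table 1:** Operation counts for exact evaluation. Here $\varepsilon>0$ is arbitrary, for sufficiently long sequences. In the range of Coppersmith (1982), the factors $k^\varepsilon$ and $d^\varepsilon$ can be replaced by polylogarithms.

The algorithm uses one multiplication per output. The resulting array equals the answer plus an error that lies in a fixed subspace of small dimension. We find the error at a few positions and extend it to all positions in linear time.

Several ingredients have earlier sources:

- Multiplying sums and then correcting the cross terms is the principle of Pan's trilinear aggregation (1978).
- Separating products by subsets of coordinates appears in Cohn, Kleinberg, Szegedy and Umans (2005).
- The coordinatewise change of basis is Yates's algorithm, trimmed as in Björklund et al. (2008).
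- The linear-time extension uses Valiant's superconcentrators. It handles many instances together, in the spirit of Uhlig's mass production (1974) and of packed secret sharing (Franklin and Yung, 1992).

Recent Fourier circuits of size $o(n\log n)$ (OpenAI, 2026) also improve on coordinatewise evaluation of tensor powers. They are not used here.

## 2. Background

Let $Q,K,V\in\mathbb R^{n\times d}$ be the queries, keys and values of a head, and let $E,F\in\mathbb R^{k\times n}$. The Linformer head is

$$\operatorname{softmax}\!\left(\frac{Q(EK)^T}{\sqrt d}\right)FV,$$

and Verma's head is

$$\operatorname{softmax}\!\left(\frac{Q}{\sqrt d}\right)\operatorname{softmax}\!\left(\frac{(EK)^T}{\sqrt d}\right)FV.$$

**Cost model:**
We count the gates of an arithmetic circuit over $\mathbb R$ with fan-in two. Additions, subtractions and multiplications are all counted, including multiplications by constants. A multiplication is *nonscalar* if both factors depend on the input. For softmax, exponentials and divisions also have unit cost.

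A product of *shape* $(m,k,n)$ multiplies an $m\times k$ matrix by a $k\times n$ matrix. Its least cost is denoted by $T(m,k,n)$, which is nondecreasing in each argument. We write $\mathbf 1_s$ for the indicator function of a point or set $s$. Logarithms are to base two.

**Symmetry:**
All first derivatives of a polynomial can be computed within a constant factor of its own cost (Baur and Strassen, 1983). The derivatives of $\sum_{i,j}C_{ij}(AB)_{ij}$ include the entries of $CB^T$ and $A^TC$. Hence permuting the arguments of $T$ changes it by at most a constant factor.

**Earlier rectangular algorithms:**
Let $\varepsilon>0$. Coppersmith (1997) gives $T(N,\lfloor N^{0.29}\rfloor,N)=O(N^{2+\varepsilon})$. Lotti and Romani (1983) give an integer $\sigma=\sigma(\varepsilon)$ with $T(N^\sigma,N,N)=O(N^{\sigma+1+\varepsilon})$. Cutting matrices into blocks gives

$$T(M,k,N)=O\big(MN\min(M,N)^\varepsilon\big)\qquad\text{if }k\le\min(M,N)^{0.29},\tag{1}$$

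$$T(M,k,N)=O(MN^{1+\varepsilon})\qquad\text{if }k\le N\text{ and }M\ge N^\sigma.\tag{2}$$

We will use these algorithms only on a polynomially small fraction of the outputs.

**Superconcentrators:**
For every $h$ there is an acyclic directed graph with $h$ sources, $h$ sinks and $O(h)$ edges, in which any $z$ sources can be joined to any $z$ sinks by vertex-disjoint paths (Valiant, 1976).

It follows that for each $z\le h$ there is a $z\times h$ matrix $G$ that can be applied in $O(h)$ operations and has *every $z\times z$ submatrix invertible*. To see this, weight the edges, let each vertex take the weighted sum of its predecessors, and keep $z$ sinks. Each maximal minor is a polynomial in the weights. It is nonzero, because weight one on the relevant disjoint paths and zero elsewhere gives a permutation matrix. Choose weights at which none of these polynomials vanishes.

**Separated sets:**
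Let $H$ be the binary entropy function. For $0<\delta\le\rho/2$ and $\rho\le1/2$, put

$$R(\rho,\delta)=H(\rho)-\rho H(\delta/\rho)-(1-\rho)H\big(\delta/(1-\rho)\big).$$

When $\rho h$ is an integer, there is a family of at least $2^{(R(\rho,\delta)-o(1))h}$ subsets of $[h]$, each of size $\rho h$, with

$$|S\setminus S'|\ge\delta h\qquad\text{for all distinct members }S,S'.\tag{3}$$

This is the Gilbert–Varshamov argument. Choose the sets greedily. Each choice excludes at most $\sum_{j<\delta h}\binom{\rho h}{j}\binom{(1-\rho)h}{j}$ of the $\binom h{\rho h}$ candidates. Note that $R(1/2,\delta)=1-H(2\delta)$.

## 3. Method

**Theorem 1.** *We have $T(m,k,n)=O(mn)$ in each of the following cases.*

*(a) $k\le\min(m,n)^{0.23}$. The implied constant is absolute.*

*(b) $n\ge k^{1+\gamma}$ and $m\ge k^{r}$, for any fixed $\gamma>0$. The exponent $r=r(\gamma)$ and the implied constant depend only on $\gamma$.*

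*In both cases the circuit has $(1+o(1))mn$ nonscalar multiplications as $k\to\infty$. The bound $O(mn)$ also holds for every permutation of the shape $(m,k,n)$.*

The $mn$ outputs are linearly independent quadratic forms, so at least $mn$ nonscalar multiplications are necessary.

### 3.1 Proof that a low-dimensional error can be extended in linear time

Fix a finite alphabet $\Sigma$ and a nonzero subspace $W\subset\mathbb R^\Sigma$ of dimension $\theta|\Sigma|$. Choose $\Sigma_0\subset\Sigma$ so that restriction from $W$ to $\mathbb R^{\Sigma_0}$ is a bijection. For $s\in\Sigma_0$, let $\phi_s\in W$ agree with $\mathbf 1_s$ on $\Sigma_0$. For $s\notin\Sigma_0$, let $\phi_s=\mathbf 1_s$.

The products $\phi_\omega=\phi_{\omega_1}\otimes\cdots\otimes\phi_{\omega_h}$ form a basis of the functions on $\Sigma^h$. Write $\hat g(\omega)$ for the coefficients of $g$ in this basis, and define

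$$I(h,z)=\{\omega\in\Sigma^h:\ \omega_i\in\Sigma_0\text{ for at least }z\text{ indices }i\},$$

$$J(h,z)=\operatorname{span}\{\phi_\omega:\omega\in I(h,z)\}.$$

We need three elementary properties.

**Membership.** Take a product of elements of $W$ in at least $z$ coordinates and an arbitrary function of the other coordinates. This product belongs to $J(h,z)$.

**Size.** If $z\ge\delta h$ and $\delta>\theta$, Hoeffding's inequality gives

$$|I(h,z)|\le e^{-2(\delta-\theta)^2h}|\Sigma|^h.\tag{4}$$

**Interpolation.** In one variable, $\hat g(s)=g(s)$ for $s\in\Sigma_0$, and otherwise

$$\hat g(s)=g(s)-\sum_{s'\in\Sigma_0}g(s')\phi_{s'}(s).$$

Applying this rule or its inverse along each coordinate converts between values and coefficients in $O(h|\Sigma|^h)$ operations. Updating a position in $I(h,z)$ reads only positions in $I(h,z)$. The coefficients on that set are therefore obtained from the values on that set in $O(h|I(h,z)|)$ operations. In particular,

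$$Pg=\sum_{\omega\in I(h,z)}\hat g(\omega)\phi_\omega$$

defines a projection onto $J(h,z)$ that depends only on the values of $g$ on $I(h,z)$.

Evaluating $Pg$ coordinate by coordinate costs $O(h)$ per value. The next lemma removes this factor.

**Lemma 1.** *Fix $\Sigma$, $W$ and $\delta\in(\theta,1)$, and let $z=\lceil\delta h\rceil$. Suppose $w\ge h^2$ functions in $J(h,z)$ are given by their coefficients, or by their values on $I(h,z)$. Then all their values can be computed with $O(w|\Sigma|^h)$ additions and multiplications by constants.*

*Proof.* We may assume that $h$ is large. By interpolation and (4), we may also assume that the coefficients are given.

*One round.* Take $z$ of the functions, $g_1,\dots,g_z$, and the $z\times h$ matrix $G$ from Section 2. For each $\omega\in I(h,z)$, fix a set $Z(\omega)$ of exactly $z$ indices $i$ with $\omega_i\in\Sigma_0$. Solve the invertible system

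$$\sum_{i\in Z(\omega)}G_{ji}\,c_i(\omega)=\hat g_j(\omega),\qquad j=1,\dots,z.$$

The inverse matrix is independent of the input, so this takes $O(z^2)$ operations for each $\omega$. Define

$$f_i=\sum_{\omega:\ i\in Z(\omega)}c_i(\omega)\phi_\omega.$$

Comparing coefficients, and then grouping the terms of $f_i$ by the symbol $\omega_i$, gives

$$g_j(x)=\sum_{i=1}^hG_{ji}f_i(x),\qquad f_i(x)=\sum_{s\in\Sigma_0}\phi_s(x_i)f_{i,s}(x_{-i}).\tag{5}$$

Here $x_{-i}$ omits coordinate $i$. Each $f_{i,s}$ belongs to $J(h-1,z-1)$, and its coefficients are known.

Once the $f_{i,s}$ have been evaluated, (5) gives all of $g_1(x),\dots,g_z(x)$ in $O(h)$ operations per point $x$. Thus $z$ evaluation problems on $\Sigma^h$ reduce to $h|\Sigma_0|$ problems on $\Sigma^{h-1}$. The number of requested values is multiplied by $\theta h/z$.

*Iteration.* Fix $\delta'\in(\theta,\delta)$ and $\lambda\in(\theta/\delta',1)$. Perform $\ell=\lceil\log h/\log(1/\lambda)\rceil$ rounds. After $j$ rounds the parameters are $h_j=h-j$ and $z_j=z-j$. For large $h$ and all $j\le\ell$, we have $h_j\ge h/2$ and $z_j\ge\delta'h_j$.

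Before each round, add zero functions to make the number of functions divisible by $z_j$. The number of functions never decreases and starts at $w\ge h^2$, so padding multiplies it by at most $1+1/h$. If $S_j$ is the total number of requested values after $j$ rounds, then

$$S_{j+1}\le(1+1/h)\frac{\theta}{\delta'}S_j\le\lambda S_j.$$

By (4), solving the linear systems with parameters $h_j,z_j$ costs

$$O\big(he^{-(\delta'-\theta)^2h}S_j\big)=O(S_j).$$

Applying (5) also costs $O(S_j)$, since $h_j/z_j\le1/\delta'$. Finally, $S_\ell\le S_0/h$, so the remaining functions can be evaluated coordinate by coordinate in $O(S_0)$ operations. The total is $O(\sum_jS_j)=O(w|\Sigma|^h)$. ∎

### 3.2 Proof that inner products can share their multiplications

We next construct about $k$ positions at each of which an inner product of length $k$ can be placed, with all cross terms in one space $J$. We start with a single coordinate.

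**Lemma 2.** *Fix $\theta_0\in(0,1)$. For every integer $s\ge1$ there are an alphabet $\Sigma$ of size $O_{\theta_0}(s^22^s)$, with $|\Sigma|\ge2^s$, and a nonzero subspace $W\subset\mathbb R^\Sigma$ with $\dim W\le\theta_0|\Sigma|$, having the following property. For each $\beta\in\Sigma$ there are functions $u_{\beta,l},v_{\beta,l}$ on $\Sigma$, indexed by $0\le l<2^s$, whose pointwise products satisfy*

$$u_{\beta,l}v_{\beta,l}=\mathbf 1_\beta,\qquad u_{\beta,l}v_{\beta,l'}\in W\quad\text{for }l<l'.$$

*Proof.* Let $g=\lceil2/\theta_0\rceil2^s$, and choose a prime $p\ge2s/\theta_0$ with $p=O(s/\theta_0)$. Put $\Sigma=\{1,\dots,g\}\times\mathbb F_p^2$, and write its points as $(\xi,y)$. Fix $s$ distinct directions in the plane $\mathbb F_p^2$, numbered $0,\dots,s-1$.

Let $W$ be spanned by two kinds of functions:

- a real polynomial in $\xi$ of degree less than $2^s$, times an arbitrary function of $y$;
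- an arbitrary function of $\xi$, times the indicator of a line in one of the chosen directions.

Then $\dim W\le2^sp^2+gsp\le\theta_0|\Sigma|$.

Fix $\beta=(a,b)$, and let $\Lambda_j$ be the line through $b$ in direction $j$. These lines are disjoint apart from $b$. Let $l_j$ be the bit of $l$ with weight $2^j$, and let $l^{(j)}=\lfloor l/2^{j+1}\rfloor$.

Set $u_{\beta,l}(\beta)=v_{\beta,l}(\beta)=1$. For $\xi\ne a$ and $y\in\Lambda_j\setminus\{b\}$, set

$$u_{\beta,l}(\xi,y)=(1-l_j)(\xi-a)^{-l^{(j)}},\qquad v_{\beta,l}(\xi,y)=-l_j(\xi-a)^{l^{(j)}}.$$

Both functions are zero elsewhere. Since $(1-l_j)l_j=0$, their product is $\mathbf 1_\beta$.

Now let $l<l'$. Put $\chi_j=(1-l_j)l'_j$ and $e_j=l'^{(j)}-l^{(j)}$, so that $0\le e_j<2^s$. For $y\in\Lambda_j\setminus\{b\}$, the product $u_{\beta,l}v_{\beta,l'}$ equals

$$D_j(\xi)=-\chi_j(\xi-a)^{e_j}\big(1-\mathbf 1_a(\xi)\big),$$

where $0^0=1$. Consequently,

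$$u_{\beta,l}v_{\beta,l'}=\Big(\mathbf 1_a-\sum_jD_j\Big)\otimes\mathbf 1_b+\sum_jD_j\otimes\mathbf 1_{\Lambda_j}.\tag{6}$$

Exactly one $j$ has both $\chi_j=1$ and $e_j=0$, namely the highest bit at which $l$ and $l'$ differ. Hence for every $\xi$, including $\xi=a$,

$$\mathbf 1_a(\xi)-\sum_jD_j(\xi)=\sum_j\chi_j(\xi-a)^{e_j}.$$

This is a polynomial of degree less than $2^s$. Every term on the right of (6) therefore lies in $W$. ∎

**Lemma 3.** *For every $\eta>0$ there are fixed $\Sigma$, $W$ and $\delta_1\in(\dim W/|\Sigma|,1)$ with the following property. For every large $k$ there are a set $Y=\Sigma^f$ of size $\Theta(k^{1+\eta})$ and functions $u_{\beta,l},v_{\beta,l}$ on $Y$, indexed by $\beta\in Y$ and $l\in[k]$, such that*

$$u_{\beta,l}v_{\beta,l}=\mathbf 1_\beta,\qquad u_{\beta,l}v_{\beta,l'}\in J(f,\lceil\delta_1f\rceil)\quad\text{for }l\ne l'.\tag{7}$$

*For each $\beta$, the maps $a\mapsto\sum_la_lu_{\beta,l}$ and $a\mapsto\sum_la_lv_{\beta,l}$ take $O(f|Y|)$ additions and multiplications by constants.*

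*Proof.* Choose $\delta_1\in(0,1/4)$ with $1-H(2\delta_1)>1/(1+\eta)$. Apply Lemma 2 with $\theta_0=\delta_1/2$. Since $\log|\Sigma|=s+O(\log s)$, we can fix $s$ so large that

$$s\big(1-H(2\delta_1)\big)>\frac{\log|\Sigma|}{1+\eta}.\tag{8}$$

Let $f$ be the least even integer with $|\Sigma|^f\ge k^{1+\eta}$. Take a family $\mathcal F$ of $f/2$-element subsets of $[f]$ as in (3), with separation $\delta_1f$.

To each tuple $(S_0,\dots,S_{s-1})\in\mathcal F^s$ associate the word $(l(1),\dots,l(f))$ with

$$l(i)=\sum_{j=0}^{s-1}2^j\mathbf 1_{S_j}(i).$$

By (8), there are at least $|\Sigma|^{f/(1+\eta)}\ge k$ such words when $k$ is large. Choose $k$ of them and identify them with $[k]$.

For two distinct words $l,l'$, take the largest $j$ with $S_j\ne S'_j$. Every $i\in S'_j\setminus S_j$ satisfies $l(i)<l'(i)$, and there are at least $\delta_1f$ such indices. Define

$$u_{\beta,l}=\bigotimes_{i=1}^fu_{\beta_i,l(i)},\qquad v_{\beta,l}=\bigotimes_{i=1}^fv_{\beta_i,l(i)}.$$

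Lemma 2 and the membership property give (7).

After padding its input with zeros, each of the two linear maps is a Kronecker product of $f$ matrices of fixed size $|\Sigma|\times2^s$. Applying the factors one at a time costs $O(f|Y|)$. ∎

### 3.3 Method to multiply matrices with one multiplication per output

Fix an integer $q$, a rational $\rho\le1/2$, and constants $\delta,b,\eta>0$ satisfying

$$\frac1q<\delta\le\frac\rho2,\qquad1+\eta<b\min(1,\mu),\qquad\text{where }\mu=\frac{R(\rho,\delta)}{\rho\log q}.\tag{9}$$

For large $k$, take $Y$ from Lemma 3. Denote the associated interpolation set, subspace and projection by $I_1,J_1,P_1$.

Let $h$ be the least positive integer such that $\rho h$ is an integer and $q^{\rho h}\ge k^b$. Put

$$X=\{0,\dots,q-1\}^h,\qquad n_0=q^{\rho h}=\Theta(k^b),\qquad m_0=q^{(1-\rho)h}\ge n_0.$$

Apply Section 3.1 to $X$, taking $W$ to be the constant functions, $\Sigma_0=\{0\}$ and $z=\lceil\delta h\rceil$. Denote the resulting objects by $I_2,J_2,P_2$. Thus $I_2$ consists of the words with at least $\delta h$ zeros, and $J_2$ contains every function that is independent of at least $\delta h$ coordinates. Both $f$ and $h$ are $\Theta(\log k)$.

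**Lemma 4.** *For every sufficiently small constant $c>0$, every large $k$ and every integer $t\ge1$, the following holds. A collection of $|Y|$ independent products of shape $(tm_0,k,n_0)$, with $S=|Y|tm_0n_0$ outputs in all, can be computed using $S$ nonscalar multiplications, $O(S)$ additions and multiplications by constants, and at most*

$$|Y|\Big(k^{-c}\,T(tm_0,k,n_0)+T(\lfloor k^{-c}tm_0\rfloor,k,n_0)+T(tm_0,k,\lfloor k^{-c}n_0\rfloor)\Big)\tag{10}$$

*further operations. None of the constants depends on $t$.*

*Proof.* Index the products by $\beta\in Y$. The family in (3) has at least $n_0^{\mu-o(1)}$ members, which exceeds $|Y|$ by (9). We can therefore choose sets $R_\beta\subset[h]$ of size $\rho h$ such that

$$|R_\beta\setminus R_{\beta'}|\ge\delta h\qquad\text{for }\beta\ne\beta'.$$

Let $L_\beta=[h]\setminus R_\beta$.

Split each left factor into $t$ strips of $m_0$ rows. The construction below is performed for each of the $t$ strip indices, and all operation counts cover all strips together.

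For one strip index, write the factors as $A_\beta$ and $B_\beta$. Index the rows of $A_\beta$ by words on $L_\beta$, and the columns of $B_\beta$ by words on $R_\beta$. The required outputs form the array

$$C(\beta,x)=\sum_{l=1}^kA_\beta(x_{L_\beta},l)B_\beta(l,x_{R_\beta}),\qquad(\beta,x)\in Y\times X.$$

*Step 1: encode the factors.* Define two arrays on $Y\times X$:

$$\mathcal A(y,x)=\sum_{\beta,l}u_{\beta,l}(y)A_\beta(x_{L_\beta},l),\qquad\mathcal B(y,x)=\sum_{\beta,l}v_{\beta,l}(y)B_\beta(l,x_{R_\beta}).$$

For each $y$, both $\mathcal A(y,\cdot)$ and $\mathcal B(y,\cdot)$ belong to $J_2$.

To find the coefficients of $\mathcal A(y,\cdot)$, first convert each column of $A_\beta$ to the basis $\phi$ on $L_\beta$. Since $\phi_0=1$, these are also its coefficients as a function on $X$, placed at words that vanish on $R_\beta$. For each $\beta$ and each of these $m_0$ words, apply the linear map of Lemma 3. Then sum over $\beta$. Since $k\le|Y|$, the cost is

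$$O\big(t|Y|^2m_0\log k\big)=S\cdot O\big(|Y|\log k/n_0\big)=o(S),$$

where we used $1+\eta<b$. The coefficients of $\mathcal B$ are found in the same way and within the same bound. As $|Y|\ge h^2$, Lemma 1 now gives all values of both arrays in $O(S)$ operations.

*Step 2: multiply pointwise.* Compute $\mathcal A\mathcal B$ using $S$ multiplications. Its expansion consists of the terms

$$u_{\beta,l}(y)v_{\beta',l'}(y)\cdot A_\beta(x_{L_\beta},l)B_{\beta'}(l',x_{R_{\beta'}}).$$

There are three cases.

- The terms with $\beta=\beta'$ and $l=l'$ sum to $C$, by (7).
- If $\beta=\beta'$ and $l\ne l'$, the function of $y$ belongs to $J_1$, by (7).
- If $\beta\ne\beta'$, the function of $x$ is independent of the coordinates in $R_\beta\setminus R_{\beta'}$, so it belongs to $J_2$.

Therefore

$$\Delta:=\mathcal A\mathcal B-C\ \in\ J_1\otimes\mathbb R^X+\mathbb R^Y\otimes J_2.\tag{11}$$

*Step 3: find the error on a small set.* We compute $C$, and hence $\Delta$, on $(I_1\times X)\cup(Y\times I_2)$.

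By (4), $|I_1|\le k^{-c}|Y|$ for small enough $c$. Computing the full products with $\beta\in I_1$ gives the first term of (10).

If $x\in I_2$, then at least a $\delta$ fraction of the symbols of $x_{L_\beta}$ are zero, or the same is true of $x_{R_\beta}$. Both words have length $\Theta(\log k)$. By (4), for small enough $c$, the first condition selects at most a $k^{-c}$ fraction of the rows. The second selects at most a $k^{-c}$ fraction of the columns. Computing those rows and columns of each product gives the other two terms of (10).

*Step 4: extend and subtract the error.* Let $P_1$ act on the variable $y$ and $P_2$ on the variable $x$. By (11), $\Delta-P_1\Delta$ belongs to $\mathbb R^Y\otimes J_2$. Hence

$$\Delta=P_1\Delta+P_2(\Delta-P_1\Delta).$$

We know $\Delta$ on $I_1\times X$. Since $|X|\ge f^2$, Lemma 1 computes all of $P_1\Delta$ in $O(S)$ operations. We then know $\Delta-P_1\Delta$ on $Y\times I_2$, and a second application of Lemma 1 computes the other summand. Finally, output $C=\mathcal A\mathcal B-\Delta$. ∎

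### 3.4 Proof of Theorem 1

For bounded $k$, direct multiplication suffices, so let $k$ be large. In each case we choose parameters such that (10) is $o(S)$ and

$$tm_0=o(m),\qquad n_0=o(n),\qquad S=o(mn).\tag{12}$$

This is enough. Cut the output into blocks of size $tm_0\times n_0$ and process them in groups of $|Y|$, padding with zeros. By (12), the padded output has $(1+o(1))mn$ entries. Lemma 4 gives both operation counts, and symmetry gives the other shapes.

*Case (a).* Take

$$q=64,\quad\rho=\tfrac12,\quad\delta=\tfrac1{60},\quad b=3.84,\quad\eta=0.005,\quad t=1.$$

Since $H(1/30)<0.211$, we have $\mu=(1-H(1/30))/3>0.263$. Thus $b\mu>1.009$, and (9) holds.

Here $m_0=n_0=\Theta(k^{3.84})$ and $S=\Theta(k^{8.685})$. The hypothesis gives $m,n\ge k^{4.347}$, so (12) holds.

Take $c\le0.1$. In every product in (10), both outer dimensions are at least $\lfloor k^{3.74}\rfloor$. As $0.29\cdot3.74>1$, bound (1) applies. With $\varepsilon=c/(2b)$, it shows that (10) is $O(Sk^{-c}n_0^\varepsilon)=O(Sk^{-c/2})$.

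*Case (b).* Put $b=1+\gamma/2$, and choose an integer $\tau\ge2$ with $b(1-1/\tau)>1$. For a large integer $q$, take $\delta=2/q$ and $\rho=2\tau/q$. The inequalities $x\log(1/x)\le H(x)\le\min\{1,x\log(e/x)\}$ give

$$R(\rho,\delta)\ge\rho\log(1/\rho)-\rho-\delta\log(e/\delta).$$

Consequently, $\liminf_{q\to\infty}\mu\ge1-1/\tau$. Fix $q$ so large that $\rho\le1/2$ and $b\mu>1$. Then fix $\eta>0$ satisfying (9).

Take $c<b-1$ small enough for Lemma 4, and put $\varepsilon=c/(2b)$. Let $\sigma=\sigma(\varepsilon)$ be as in (2), and set $t=n_0^\sigma$. In every product in (10), the first dimension is at least $n_0^\sigma$, and the last lies between $k$ and $n_0$. Bound (2) shows that (10) is again $O(Sk^{-c/2})$.

Finally, $|Y|tm_0$ is bounded by a power of $k$ that depends only on $\gamma$. Choose $r$ larger than that power. Since $n_0=o(k^{1+\gamma})$, condition (12) follows. ∎

### 3.5 Method to compute self-attention

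**Corollary 2.** *Fix $\gamma>0$, and let $r=r(\gamma)$. The following bounds hold for exact evaluation, with arbitrary $Q,K,V,E,F$.*

1. *If $d\ge k^{1+\gamma}$ and $n\ge k^r$, or if $k\le\min(n,d)^{0.23}$, the Linformer head and Verma's head each cost $O(nd)$.*
2. *For any $d$ and any $n\ge k^r$, each of these heads costs $O(nd+nk^{1+\gamma})$.*
3. *Suppose $n\ge k^{1+\gamma}$, and $E,F$ are shared by at least $k^r/d$ heads, counted across a batch. Then the projections cost $O(nd)$ per head, and Verma's head costs $O(nd^2)$ including the projections.*
4. *If $d\le n^{0.23}$, a full softmax attention head costs $O(n^2)$.*

*Proof.* For the first statement, Linformer uses four matrix products, each with a shape that is a permutation of $(n,k,d)$. The same is true of Verma's head if its two softmax factors are multiplied first. Theorem 1 bounds each product by $O(nd)$. The softmax operations cost $O(nd+nk+dk)=O(nd)$.

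For the second statement, pad the dimension $d$ in each matrix product to $\max(d,\lceil k^{1+\gamma}\rceil)$.

For the third, place the key matrices side by side in one $n\times m$ matrix, where $m\ge k^r$. Theorem 1(b) applies $E$ to it in $O(nm)$ operations, and likewise for $F$ and the values. Multiplying Verma's factors from right to left then costs $O(kd^2+nd^2)=O(nd^2)$ per head.

For the fourth, apply Theorem 1(a) to $QK^T$ and to the product of the attention matrix with $V$. The softmax between them costs $O(n^2)$. ∎

## 4. Conclusion

Sufficiently rectangular matrix products can be computed within a constant factor of the cost of reading the input and writing the output. As a result, Linformer's operation count is independent of the projection dimension throughout the ranges of Corollary 2(1), for learned projections as well as random ones. Corollary 2(3) establishes Verma's $O(nd^2)$ bound with the projections included. None of these results uses an approximation of the attention matrix.

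The bounds concern the size of exact arithmetic circuits. The constants are very large, and I make no claim about numerical stability, constant depth or practical speed. It remains open whether $O(N^2)$ operations suffice for every exponent below the dual exponent of matrix multiplication.
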